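# Spurious Stationary Points on the Inertia Strata of Convex Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stratified Gauss–Newton method of Bao, Ding, Feng and Li minimizes the squared KKT residual of a semidefinite program. It may stop at a directionally stationary point that is not a KKT pair. This paper determines on which strata this can happen, for affine constraints and convex objectives whose Hessian has a fixed kernel. For almost all data, a directionally stationary point is a KKT pair if and only if its inertia satisfies Pataki's inequalities. For an arbitrary fixed constraint operator, every open stratum obeys a dichotomy. If it contains one regular point, then for almost all remaining data it contains no spurious stationary point. Otherwise it contains spurious local minimizers for an open set of strictly feasible problems. We also give, for every convex objective and without genericity, an explicit equivalent program of three times the order whose merit function has no spurious stationary point below a prescribed level.

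**Key words:** semidefinite programming; stratification; merit function; directional stationarity; Pataki inequalities; Gauss–Newton

## 1 Introduction

We study the convex semidefinite program
$$\min_{x\in\mathbb X}\ f(x):=h(x)+\langle c,x\rangle\quad\text{s.t.}\quad g(x):=\mathcal Bx+B\in\mathbb S^n_+ .\tag{1}$$
Here $\mathbb X$ is a Euclidean space of dimension $m$, the function $h$ is convex and $C^2$, and $\mathcal B:\mathbb X\to\mathbb S^n$ is linear and injective. Let $\Pi$ denote the projection onto $\mathbb S^n_+$. The KKT pairs $z=(x,y)$ are the zeros of
$$F(z)=\begin{bmatrix}F_1(z)\\F_2(z)\end{bmatrix}:=\begin{bmatrix}\nabla f(x)+\mathcal B^*y\\ \Pi(G(z))-g(x)\end{bmatrix},\qquad G(z):=g(x)+y .$$

Bao, Ding, Feng and Li [2] partition the primal–dual space into strata $\widetilde{\mathcal M}_{p,q}$, on which $G(z)$ has $p$ positive and $q$ negative eigenvalues. Their stratified Gauss–Newton (SGN) method decreases $\varphi:=\frac12\|F\|^2$ and seeks a *D-stationary* point, where all directional derivatives of $\varphi$ are nonnegative. We call such a point *spurious* if $F\ne0$ there, and we ask:

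> *On which strata can $\varphi$ have spurious D-stationary points?*

Existing results exclude spurious points by assuming regularity at the stationary point itself; see [6, Chapters 8–9] for complementarity problems. For $\varphi$, the best result we know is that of [2], which requires the second order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ) at that point. Other approaches change the merit function [12] or add projection steps [14]. Regimes of constant residual are known for splitting methods on linear and quadratic programs [4], and slow regions of first-order conic solvers are studied in [7]. To our knowledge, the location of the spurious points has not been investigated.

In linear programming, $F$ is affine on each piece, so one nonsingular point excludes spurious points from a whole open piece. In the semidefinite case, the rank of the differential varies within a stratum, and changing $(c,B)$ does not remove the singular points. For general smooth maps, such points create spurious minimizers that survive perturbation, as $x\mapsto x^2+c$ with $c>0$ shows.

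We prove that the polyhedral picture nevertheless holds for almost all data. Suppose that $\ker\nabla^2h$ is a fixed subspace of dimension $d$, and put $\tau(j):=j(j+1)/2$. For almost every $(\mathcal B,c,B)$, a D-stationary point on $\widetilde{\mathcal M}_{p,q}$ is a KKT pair if and only if
$$\tau(n-p)\le m\qquad\text{and}\qquad\tau(n-q)\le\tau(n)-d\tag{2}$$
(Theorem 4). For an arbitrary fixed $\mathcal B$, two explicit thresholds replace (2). The criterion then covers all local minimizers and all D-stationary points on open strata (Theorem 2), and it is sharp on every open stratum (Theorem 3).

For linear objectives, (2) are Pataki's inequalities, which are known to describe the ranks of generic *solutions* [1, 8, 9]. The new direction is that they turn stationarity into optimality. The closest analogue is the theorem of Boumal, Voroninski and Bandeira [5] on second-order critical points of the Burer–Monteiro factorization for generic costs, whose sharpness is studied in [13]. As in [1, 5], our proof counts dimensions. The count succeeds here because each direction available to a spurious residual is also a direction along which $F$ is exactly constant, and the two contributions cancel.

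Spurious points cannot simply be ignored: every linear SDP with a Slater point and $c\neq0$ has spurious local minimizers. We show that an explicit reformulation removes all spurious points from any prescribed sublevel set (Theorem 5). The unmodified SGN method can then be applied with no regularity or genericity assumption.

Section 2 collects the facts used from [2]. Section 3 locates the spurious points, Section 4 presents the reformulation, and Section 5 concludes. Two longer computations appear in the appendices.

## 2 Preliminaries

We use the following notation.

- $\nu:=m+\tau(n)$ is the dimension of $\mathbb X\times\mathbb S^n$, and $\omega:=(c,B)$ is the *data*.
- $\mathbb S(V)$ is the space of symmetric matrices with range in the subspace $V\subseteq\mathbb R^n$.
- For a pair $z$, we write $A:=G(z)$, $X:=\Pi(A)$ and $S:=\Pi(-A)$. Thus $A=X-S$, $XS=0$ and $y=F_2(z)-S$.
- $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues $\lambda_i$ of $A$. The corresponding blocks of a matrix are taken in an eigenbasis of $A$.

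"Almost every" refers to Lebesgue measure. A semialgebraic set of dimension $j$ is a finite union of smooth manifolds of dimension at most $j$. Hence its $C^1$ image in a space of larger dimension is null. The dimension of a semialgebraic set is at most that of a projection plus the largest dimension of a fiber. See [3] for these facts.

### 2.1 The inertia stratification

The manifold $\mathcal M_{p,q}$ of matrices with $|\alpha|=p$ and $|\gamma|=q$ has dimension $\tau(n)-\tau(n-p-q)$. The stratum $\widetilde{\mathcal M}_{p,q}:=G^{-1}(\mathcal M_{p,q})$ is open exactly when $p+q=n$, and $F$ is $C^1$ on each stratum [2]. By [11],
$$\Pi'(A;H)=\begin{bmatrix}H_{\alpha\alpha}&H_{\alpha\beta}&\Xi\circ H_{\alpha\gamma}\\H_{\beta\alpha}&\Pi(H_{\beta\beta})&0\\(\Xi\circ H_{\alpha\gamma})^\top&0&0\end{bmatrix},\qquad\Xi_{ij}:=\frac{\lambda_i}{\lambda_i-\lambda_j}\in(0,1).\tag{3}$$

We often use $(x,A)$ as coordinates in place of $(x,y)$. The data then enter only through a translation:
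$$F(z)=\Gamma\big(\Phi(x,X,S)-\omega\big),\tag{4}$$
where
$$\Phi(x,X,S):=(\mathcal B^*S-\nabla h(x),\ X-\mathcal Bx),\qquad\Gamma(a,D):=(\mathcal B^*D-a,\ D).$$
The map $\Phi$ is $C^1$ on $\mathbb X\times\mathbb S^n\times\mathbb S^n$, and $\Gamma$ is a linear isomorphism.

### 2.2 Regularity conditions

In [2, Section 2.2], regularity conditions are defined at arbitrary pairs $z$. For (1) they take the following form.

- **SRCQ:** if $\mathcal B^*R=0$, $RX=0$ and $R\succeq0$ on $\ker S$, then $R=0$.
- **SOSC:** if $\nabla^2h(x)u=0$, $(\mathcal Bu)S=0$ and $\mathcal Bu\preceq0$ on $\ker X$, then $u=0$.

The first follows by passing to the dual cone. For the second, the quadratic form of [2] is $\langle u,\nabla^2h(x)u\rangle$ plus a positively weighted sum of squares of the entries of $(\mathcal Bu)_{\alpha\gamma}$, so it vanishes exactly when both parts do. Omitting the sign conditions gives *constraint nondegeneracy* and the *strong SOSC*, respectively.

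We run SGN with stopping tolerance $0$ and correction threshold $\delta>0$. A pair $z$ is *separated* if every nonzero eigenvalue of $G(z)$ exceeds $\delta$ in modulus.

**Theorem 1** ([2, Sections 3.1.1 and 4.2]).

(a) *SGN does not increase $\varphi$. Its terminal point, if there is one, and each of its separated accumulation points are D-stationary.*

(b) *If the SOSC and the SRCQ hold at a separated accumulation point, then it is a KKT pair and the whole sequence converges to it superlinearly.*

(c) *If the SOSC and the SRCQ hold at $z$, then the differential of $F$ along the stratum of $z$ is injective at $z$.*

## 3 D-stationary points on the strata

We allow a self-adjoint positive definite *weight* $\mathcal W$ on $\mathbb X\times\mathbb S^n$ and set $\varphi_{\mathcal W}:=\frac12\langle F,\mathcal WF\rangle$. The merit function of [2] is $\varphi=\varphi_I$. Given $z$, define $u$, $U$ and $R$ by
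$$\mathcal WF(z)=(u,\ R-U),\qquad U:=\mathcal Bu.\tag{5}$$
Then $z$ is a KKT pair if and only if $(u,R)=0$.

### 3.1 The structure of D-stationary points

The computation in the next proof specializes the one in [2, Section 4.1.1] to convex problems.

**Proposition 1.** *A pair $z$ is D-stationary for $\varphi_{\mathcal W}$ if and only if*
$$\nabla^2h(x)u=0,\quad\mathcal B^*R=0,\quad RX=0,\quad US=0,\quad R_{\beta\beta}\succeq0\succeq U_{\beta\beta}.\tag{6}$$
*In this case $R_{\beta\beta}U_{\beta\beta}=0$.*

*Proof.* In the coordinates $(x,A)$, the derivative of $\varphi_{\mathcal W}$ in the direction $(v,H)$ is
$$\langle\nabla^2h(x)u-\mathcal B^*R,\ v\rangle+\langle R,\Pi'(A;H)\rangle+\langle U,H-\Pi'(A;H)\rangle .$$
By (3), it is nonnegative for all $(v,H)$ if and only if $\nabla^2h(x)u=\mathcal B^*R$ and
$$R_{\alpha\alpha}=0,\quad R_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad R_{\beta\beta}\succeq0\succeq U_{\beta\beta},$$
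$$\Xi_{ij}R_{ij}+(1-\Xi_{ij})U_{ij}=0\qquad(i\in\alpha,\ j\in\gamma).$$
These conditions follow from (6). Conversely, they give
$$0\le\langle u,\nabla^2h(x)u\rangle=\langle U,R\rangle=\langle U_{\beta\beta},R_{\beta\beta}\rangle-2\sum_{i\in\alpha,\,j\in\gamma}\frac{1-\Xi_{ij}}{\Xi_{ij}}U_{ij}^2\le0 .$$
Every term therefore vanishes. Hence $\nabla^2h(x)u=0$, $U_{\alpha\gamma}=R_{\alpha\gamma}=0$ and $R_{\beta\beta}U_{\beta\beta}=0$, which proves (6). ∎

When $\mathcal W=I$ and $\mathcal B^*R=0$, relation (5) is equivalent to
$$X=g(x)+R-U,\qquad\nabla f(x)=u+\mathcal B^*(S+U).\tag{7}$$

**Proposition 2.** *Let $z$ be D-stationary for $\varphi_{\mathcal W}$, and put $z_t:=(x-tu,\ y-tR)$. For every sufficiently small $t>0$, either $F(z_t)=F(z)$ or $\varphi_{\mathcal W}(z_t)<\varphi_{\mathcal W}(z)$. If $UR\ne0$, the second alternative holds.*

*Proof.* Write $F(z_t)-F(z)=(e,E)$ for $0<t\le1$. Let $\ell\ge1$ bound $\|\nabla^2h\|$ on the segment $[x-u,x]$. Since $\mathcal B^*R=0$, we have $e=-t\bar Qu$, where the averaged Hessian $\bar Q$ satisfies $0\preceq\bar Q\preceq\ell I$. Thus
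$$\langle u,e\rangle\le-\|e\|^2/(t\ell).$$

The matrices associated with $z_t$ are $X_t=X-tU+E$ and $S_t=S+tR+E$. Since $\langle U,R\rangle=0$,
$$\|E\|^2+t\langle R-U,E\rangle=\langle X_t-X,S_t-S\rangle=-\langle X_t,S\rangle-\langle X,S_t\rangle\le0 .$$
Combining the two estimates with (5) gives
$$\varphi_{\mathcal W}(z_t)-\varphi_{\mathcal W}(z)\le\Big(\frac{\|\mathcal W\|}2-\frac1{t\ell}\Big)\|(e,E)\|^2 .$$
This proves the alternative. If $E=0$, then (6) gives $0=X_tS_t=-t^2UR$. ∎

**Definition 1.** A D-stationary point is *split* if $UR=0$.

By Proposition 2, every local minimizer is split. By (6), so is every D-stationary point on an open stratum, and every D-stationary point with $\nabla^2h(x)\succ0$.

### 3.2 A dichotomy for the strata

In the rest of Section 3 we assume the following.

**Assumption 1.** The subspace $\mathbb K:=\ker\nabla^2h(x)$ does not depend on $x$. We put $d:=\dim\mathbb K$.

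This covers linear, convex quadratic and strongly convex objectives. For a subspace $V\subseteq\mathbb R^n$, define
$$K_1(V):=\{a\in\mathbb K:\mathcal Ba\in\mathbb S(V)\},\qquad K_2(V):=\{D\in\mathbb S(V^\perp):\mathcal B^*D=0\},$$
and $K(V):=K_1(V)\times K_2(V)$. Since $\nabla h$ is constant along $\mathbb K$,
$$\Phi(x+a,\ X+\mathcal Ba,\ S+D)=\Phi(x,X,S)\qquad\text{for all }(a,D)\in K(V).\tag{8}$$

**Definition 2.** Let
$$p_*:=\min\{\dim V:K_2(V)=0\},\qquad q_*:=\min\{n-\dim V:K_1(V)=0\}.$$
The stratum $\widetilde{\mathcal M}_{p,q}$ is *admissible* if $p\ge p_*$ and $q\ge q_*$.

The thresholds depend only on $\mathcal B$ and $\mathbb K$. As $V$ grows, $K_1(V)$ grows and $K_2(V)$ shrinks. By Section 2.2, a stratum is therefore admissible exactly when constraint nondegeneracy and the strong SOSC each hold at *some* point of it.

**Theorem 2.** *Fix $h$ and $\mathcal B$.*

(a) *For every weight $\mathcal W$ and almost every $(c,B)$, a split D-stationary point of $\varphi_{\mathcal W}$ is a KKT pair if and only if its stratum is admissible. Moreover, every KKT pair satisfies the SOSC and the SRCQ.*

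(b) *For every $(c,B)$ and almost every weight $\mathcal W$, each split D-stationary point of $\varphi_{\mathcal W}$ on an admissible stratum is a KKT pair.*

*Proof.* **Step 1: a parameter set of dimension less than $\nu$.** Let $p_*\le r\le n-q_*$. Identify an $r$-dimensional subspace $V$ with its orthogonal projector $P$. Then $K_1(V)$ is the kernel of $a\mapsto(\mathcal Ba)(I-P)$ on $\mathbb K$, and $K_2(V)$ is the kernel of $D\mapsto(DP,\mathcal B^*D)$.

The conditions $K_1(V)\neq0$ and $K_2(V)\ne0$ thus define algebraic subsets of the Grassmannian. Both are proper, by the choice of $r$ and the monotonicity of $K_1$ and $K_2$. The Grassmannian is a connected analytic manifold, so
$$\dim\{V:\dim V=r,\ K(V)\ne0\}<r(n-r).\tag{9}$$

Let $\mathcal P$ be the semialgebraic set of tuples $(V,x',X',S',u,R)$ with $p_*\le\dim V\le n-q_*$ and
$$X'\in\mathbb S(V),\qquad S'\in\mathbb S(V^\perp),\qquad(x',S')\perp K(V),\qquad0\ne(u,R)\in K(V).$$
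For fixed $V$ of dimension $r$, the pairs $(x',S')$ and $(u,R)$ lie in complementary subspaces of $\mathbb X\times\mathbb S(V^\perp)$. Whatever the size of $K(V)$, the fiber over $V$ therefore has dimension at most
$$m+\tau(n-r)+\tau(r)=\nu-r(n-r).$$
By (9), $\dim\mathcal P<\nu$.

**Step 2: spurious points give elements of $\mathcal P$.** Let $z$ be a spurious split D-stationary point on an admissible stratum $\widetilde{\mathcal M}_{p,q}$. Put
$$V:=\operatorname{range}X+\operatorname{range}U .$$
The products $SX$, $SU$, $RX$ and $RU$ all vanish, so $S,R\in\mathbb S(V^\perp)$. Hence $p\le\dim V\le n-q$, and $0\ne(u,R)\in K(V)$ by (6).

Let $(a,D)$ be the orthogonal projection of $(x,S)$ onto $K(V)$, and set $(x',X',S'):=(x-a,X-\mathcal Ba,S-D)$. This gives an element of $\mathcal P$. By (4), (5) and (8), it satisfies
$$\mathcal W\,\Gamma\big(\Phi(x',X',S')-\omega\big)=(u,\ R-\mathcal Bu)\ne0.\tag{10}$$

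**Step 3: proof of (a).** For fixed $\mathcal W$, equation (10) expresses $\omega$ as a $C^1$ function of an element of $\mathcal P$. Such data form a null set.

Now let $z$ be a KKT pair, so that $\omega=\Phi(x,X,S)$. If $p+q<n$, then $\omega$ lies in a $C^1$ image of $\mathbb X\times\mathcal M_{p,q}$, which is null.

Suppose that $p+q=n$ and that $K(V)\ne0$ for $V=\operatorname{range}X$. By (8), we can write $\omega=\Phi(x',X',S')$ with $(x',S')\perp K(V)$. The tuples $(V,x',X',S')$ form a set of dimension at most $pq+(\nu-pq-1)$, so these data are null as well.

For all other data, every KKT pair has $p+q=n$ and $K(\operatorname{range}X)=0$. Its stratum is then admissible, and the SOSC and the SRCQ hold.

**Step 4: proof of (b).** Fix $\omega$ and decompose $\mathcal P$ into finitely many manifolds. On each of them, (10) reads $\mathcal W\xi(s)=\eta(s)$, where $\xi,\eta$ are $C^1$ and $\eta\neq0$. Every solution has $\xi(s)\neq0$, so $\mathcal W\mapsto\mathcal W\xi(s)$ maps the self-adjoint operators onto $\mathbb X\times\mathbb S^n$.

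The solutions $(s,\mathcal W)$ therefore form a $C^1$ manifold of dimension at most $\dim\mathcal P+\tau(\nu)-\nu<\tau(\nu)$. Its projection to the space of weights is null. ∎

**Remark 1.** Part (b) leaves the problem unchanged. It applies to degenerate programs, including those with nonunique solutions or without strict complementarity.

We next show that the thresholds are exact. Call the data *strictly feasible* if there are $x$ and $S_1\succ0$ with $g(x)\succ0$ and $\nabla f(x)=\mathcal B^*S_1$. This is an open condition, since $\mathcal B^*$ is onto. It guarantees a KKT pair: the inequality $f(x')\ge f(x)+\langle S_1,g(x')-g(x)\rangle$ bounds the feasible sublevel sets, and Slater's condition supplies a multiplier.

**Theorem 3.** *Fix $h$, $\mathcal B$ and $\mathcal W$, and let $p+q=n$.*

(a) *If $\widetilde{\mathcal M}_{p,q}$ is admissible, it contains a KKT pair for a nonempty open set of data. It contains a spurious D-stationary point only for a null set of data.*

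(b) *If $\widetilde{\mathcal M}_{p,q}$ is not admissible, it contains a spurious local minimizer of $\varphi_{\mathcal W}$ for a nonempty open set of strictly feasible data. It contains a KKT pair only for a null set of data.*

*Proof.* Both statements about null sets follow from Theorem 2. Put $\Psi(x,A):=\Phi(x,\Pi(A),\Pi(-A))$ on the open set $\mathbb X\times\mathcal M_{p,q}$.

(a) By (9), there is a point with $K(\operatorname{range}X)=0$. By Theorem 1(c) and (4), the derivative of $\Psi$ is invertible there. The image of $\Psi$ therefore has an interior point.

(b) At every point, $K(\operatorname{range}X)$ contains some $(a,D)\ne0$. By (8), $\Psi$ is constant along $(x+ta,\ A+t\mathcal Ba-tD)$ for small $|t|$. So the derivative of $\Psi$ is singular everywhere.

Choose $(x_0,A_0)$ where its rank is maximal. By the rank theorem, $\Psi$ maps an open neighborhood $\Omega$ of this point onto an embedded $C^1$ manifold $\Sigma$ of positive codimension. Put $\omega_0:=\Psi(x_0,A_0)$, and use the norm $|\cdot|:=\|\mathcal W^{1/2}\Gamma(\cdot)\|$. Then $\varphi_{\mathcal W}=\frac12|\Psi-\omega|^2$.

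Take $\rho>0$ such that $\Sigma$ meets the closed ball of radius $2\rho$ about $\omega_0$ in a compact set. Every $\omega$ with $|\omega-\omega_0|<\rho$ has a nearest point in $\Sigma$. Any preimage of that point in $\Omega$ is a local minimizer of $\varphi_{\mathcal W}$, and it is spurious if $\omega\notin\Sigma$. Such $\omega$ form an open dense subset of the ball of radius $\rho$.

Finally, $\omega_0+\epsilon(\mathcal B^*I,I)$ is strictly feasible for every $\epsilon>0$, with $x=x_0$. The ball therefore meets the open set of strictly feasible data. ∎

For generic $\mathcal B$, the thresholds are explicit and the restriction to split points disappears. The proof is in Appendix A.

**Theorem 4.** *Fix $h$. For almost every $(\mathcal B,c,B)$, a D-stationary point of $\varphi$ on any stratum $\widetilde{\mathcal M}_{p,q}$ is a KKT pair if and only if (2) holds. Every KKT pair then satisfies the SOSC and the SRCQ.*

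Combined with Theorem 1, this replaces regularity at an unknown limit by a condition on two integers.

**Corollary 1.** *For almost every $(\mathcal B,c,B)$, if SGN has a separated accumulation point whose inertia satisfies (2), then this point is a KKT pair and the whole sequence converges to it superlinearly.*

### 3.3 Examples

**Example 1 (Max-Cut).** Let $h=0$ and $\mathcal B=\operatorname{Diag}$. Taking for $V^\perp$ the span of the all-ones vector shows that $q_*=1$. Let $w_1,\dots,w_n$ be the rows of a basis matrix of $V^\perp$. Then $K_2(V)=0$ exactly when the matrices $w_iw_i^\top$ span $\mathbb S^{\,n-\dim V}$. Hence the admissible strata are those with $q\ge1$ and $\tau(n-p)\le n$.

By Theorem 2(b), for every graph and almost every weight $\mathcal W$, these strata contain no spurious local minimizer. The pointwise criterion of [2] does not give this. Since $e_1e_1^\top\in\operatorname{range}\mathcal B$, the SOSC fails somewhere on every stratum with $p\ge1$.

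**Example 2 (spurious minimizers are common).** Let $h=0$. For fixed $A$, minimizing the quadratic function $\varphi$ over $x$ gives
$$\tfrac12\operatorname{dist}(X,\,B+\operatorname{range}\mathcal B)^2+\tfrac12\big\|(I+\mathcal B^*\mathcal B)^{-1/2}(c-\mathcal B^*S)\big\|^2.\tag{11}$$
On $\mathcal M_{n,0}$ we have $S=0$. So if $c\ne0$, every Slater point yields a spurious local minimizer.

Now consider $\min\{x:xI+B\succeq0\}$, where $B$ has eigenvalues $b_1>\dots>b_n$ and orthonormal eigenvectors $v_i$. Here $p_*=n-1$ and $q_*=1$. Let $p\le n-2$, and let $\bar b$ be the mean of $b_{p+1},\dots,b_n$. By the Hoffman–Wielandt inequality, (11) is at least $\frac12\sum_{j>p}(b_j-\bar b)^2>0$ on $\mathcal M_{p,n-p}$. This value is attained at
$$X=\sum_{i\le p}(b_i-\bar b)v_iv_i^\top,\qquad S=\frac1{n-p}\sum_{j>p}v_jv_j^\top .$$
Thus all $n$ inadmissible open strata contain spurious local minimizers simultaneously.

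**Example 3 (the word "split" is needed in Theorem 2(a)).** Let $h=0$, $n=3$ and
$$\mathcal B(w,\sigma)=\begin{bmatrix}0&w^\top\\w&\sigma I_2\end{bmatrix},\qquad(w,\sigma)\in\mathbb R^2\times\mathbb R .$$
No nonzero element of $\operatorname{range}\mathcal B$ or of $\ker\mathcal B^*$ annihilates $(1,1,0)^\top$, so $p_*=q_*=1$.

Write $c=(c_w,c_\sigma)$, and let $B^\circ$ be the traceless part of the lower right $2\times2$ block of $B$. Consider the open set of data with $B_{11}>0$, $c_\sigma>0$ and $c_w^\top B^\circ c_w<0$. For a unit vector $s\perp c_w$, put
$$X=\operatorname{Diag}(B_{11},0,0),\quad S=\operatorname{Diag}(0,c_\sigma ss^\top),\quad R=\operatorname{Diag}(0,-B^\circ),\quad u=(c_w/3,\,0).$$
Since $\mathcal B^*\mathcal B=2I$ and $X-R-B\in\operatorname{range}\mathcal B$, there is an $x$ satisfying (7). Conditions (6) also hold. This gives a spurious D-stationary point on the admissible stratum $\widetilde{\mathcal M}_{1,1}$. It has $UR\neq0$, so $\varphi$ decreases along the ray of Proposition 2.

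**Example 4 (Assumption 1 is needed).** Let $m=n=1$, $h(x)=x^4$ and $g(x)=x+B$. On $\widetilde{\mathcal M}_{1,0}$, we have $F=(4x^3+c+y,\ y)$, and the SOSC and the SRCQ hold wherever $x\ne0$. Yet $(0,-c/2)$ is a spurious D-stationary point on this stratum whenever $c\ne0$ and $B>c/2$.

## 4 A reformulation without spurious points

In this section $h$ is any convex $C^2$ function, and Assumption 1 is not used. Fix $\theta>0$, and introduce the variable $\hat x=(x,Z_1,Z_2,Z_3,D)$ with $Z_i\in\mathbb R^{n\times n}$ and $D\in\mathbb S^n$. Put
$$\mathcal G(\hat x):=\begin{bmatrix}\theta I&Z_1&Z_3\\Z_1^\top&g(x)&Z_2+\mathcal Bx\\Z_3^\top&Z_2^\top+\mathcal Bx&D\end{bmatrix},\qquad T:=\begin{bmatrix}I&0&0\\I&I&0\\0&0&I\end{bmatrix}.$$
The *lifted program* is
$$\min\ \hat f(\hat x):=f(x)+\|Z_1\|^2+\|Z_2+\mathcal Bx\|^2+\theta\operatorname{tr}D\quad\text{s.t.}\quad\hat g(\hat x):=T\mathcal G(\hat x)T^\top\in\mathbb S^{3n}_+.\tag{12}$$
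It again has the form (1), and we mark its objects with hats.

The shear $T$ and the shift by $\mathcal Bx$ are only changes of coordinates. Their purpose is to feed any nonzero residual into the off-diagonal blocks, where it acts as a regularizer. This is related in spirit to treating a regularization parameter as an unknown [10].

For a pair $z=(x,y)$, let $\iota(z)$ be the lifted pair determined by $\hat x=(x,0,-\mathcal Bx,0,0)$ and
$$\hat X=T\operatorname{Diag}(\theta I,X,0)T^\top,\qquad\hat S=T^{-\top}\operatorname{Diag}(0,S,\theta I)T^{-1}.$$
These matrices are positive semidefinite and satisfy $\hat X\hat S=0$. The multiplier of $\iota(z)$ is $\hat X-\hat S-\hat g(\hat x)$.

**Theorem 5.** *For every instance of (1), the following hold.*

(a) *$\hat\varphi(\iota(z))\le5\varphi(z)$ for all $z$.*

(b) *Every D-stationary point of $\hat\varphi$ with $\hat\varphi<\theta^2/4$ is a KKT pair of (12).*

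(c) *The map $\iota$ is a bijection between the KKT pairs of (1) and those of (12). Each of the SOSC and the SRCQ holds at a KKT pair $z$ if and only if it holds at $\iota(z)$.*

The proof is in Appendix B. Together with Theorem 1, it gives the following.

**Corollary 2.** *Let $z^0$ be arbitrary, choose $\theta^2>20\varphi(z^0)$, and run SGN on (12) from $\iota(z^0)$. Then a terminal point, and every separated accumulation point, has the form $\iota(\bar z)$ for a KKT pair $\bar z$ of (1). If the SOSC and the SRCQ hold at such a $\bar z$, the method terminates or converges superlinearly.*

## 5 Conclusion

For generic convex programs satisfying Assumption 1, the inertia of a D-stationary point decides whether it is a KKT pair. For any fixed constraint operator, each open stratum carries either solutions or spurious minimizers for an open set of data, and never both. An explicit lift removes the spurious points from the sublevel set explored by a descent method.

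Corollaries 1 and 2 inherit the separation condition of [2], and they do not assert that accumulation points exist. Nonlinear constraint mappings are not covered. It also remains open to turn the proof of Theorem 5 into a quantitative gradient inequality, which could yield iteration bounds.

## Appendix A: Proof of Theorem 4

The condition $K_2(V)=0$ says that $\mathcal B^*:\mathbb S(V^\perp)\to\mathbb X$ is injective. The condition $K_1(V)=0$ says that the map $\mathbb K\to\mathbb S^n/\mathbb S(V)$ induced by $\mathcal B$ is injective. For fixed $V$, each holds for almost every $\mathcal B$ if the dimensions permit it, and never otherwise. Hence admissibility is equivalent to (2) for almost every $\mathcal B$.

The set of $(\mathcal B,c,B)$ for which a conclusion of Theorem 2(a) fails is a finite union of projections of locally closed sets, so it is measurable. By Fubini's theorem it is null. It remains to exclude D-stationary points with $UR\ne0$ on admissible strata.

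At such a point, $k:=n-p-q\ge1$, $u\ne0$ and $R\ne0$. Since $R\in K_2(\{0\})$ and $u\in K_1(\mathbb R^n)$, we have $p\ge p_*\ge1$ and $q\ge q_*\ge1$.

The tuples $(x,A,u,R,\mathcal B)$ with $A\in\mathcal M_{p,q}$, $u\ne0$ and $R\neq0$ that satisfy (6) form a semialgebraic set. We bound its dimension by making successive choices.

- The triple $(x,A,u)$ contributes $m+\tau(n)-\tau(k)+d$.
- The pair $(U,R)$ is determined by $U+R$. Indeed, the $\alpha$ rows of the sum belong to $U$, and its $\gamma$ rows belong to $R$. Its $\beta\beta$ block has positive part $R_{\beta\beta}$ and negative part $U_{\beta\beta}$. Since $(U+R)_{\alpha\gamma}=0$, the pair contributes at most $\tau(n)-pq$.
- The operator $\mathcal B$ sends $u$ to $U$ and maps $u^\perp$ into $R^\perp$. It contributes at most $(m-1)(\tau(n)-1)$.

The total is at most
$$m\tau(n)+\tau(n)+d+1-\tau(k)-pq\ <\ m\tau(n)+\nu ,$$
because $d\le m$ and $\tau(k)+pq\ge2$. The right side is the dimension of the space of all $(\mathcal B,c,B)$. By (7), $(\mathcal B,c,B)$ is a $C^1$ function of the tuple, so the data admitting such a point form a null set. ∎

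## Appendix B: Proof of Theorem 5

Let $\mathcal C$ be the linear part of $\mathcal G$. Then $\hat{\mathcal B}^*Y=\mathcal C^*(T^\top YT)$, where
$$\mathcal C^*Y=\big(\mathcal B^*(Y_{22}+Y_{23}+Y_{32}),\ 2Y_{12},\ 2Y_{23},\ 2Y_{13},\ Y_{33}\big).$$

**Part (a).** At $\iota(z)$, we have $\hat F_2=\operatorname{Diag}(0,F_2(z),0)$. Consequently,
$$\hat F_1=\nabla\hat f+\hat{\mathcal B}^*(\hat F_2-\hat S)=(F_1(z),\,2F_2(z),\,0,\,0,\,0).$$
Thus $\|\hat F\|^2=\|F_1\|^2+5\|F_2\|^2$.

**Part (b).** Consider a D-stationary point with $\hat\varphi<\theta^2/4$, and write $\hat u=\hat F_1=(u_x,u_1,u_2,u_3,u_D)$. From here on, the unhatted matrices are the transformed ones:
$$X:=T^{-1}\hat XT^{-\top},\qquad S:=T^\top\hat ST,\qquad R:=T^\top\hat RT,\qquad U:=\mathcal C\hat u .$$
Then $X,S\succeq0$, and (6) gives
$$XS=RX=US=0,\qquad\mathcal C^*R=0,\qquad\nabla^2\hat f(\hat x)\,\hat u=0.\tag{13}$$
With $J:=T^\top T$, equation (7) becomes
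$$X=\mathcal G(\hat x)-U+J^{-1}RJ^{-1},\qquad\nabla\hat f(\hat x)=\hat u+\mathcal C^*(S+JUJ),\tag{14}$$
where
$$J^{-1}=\begin{bmatrix}I&-I&0\\-I&2I&0\\0&0&I\end{bmatrix}.$$

*Step 1: the corner blocks.* The definition of $\hat F$ gives
$$X_{11}=\theta I+(\hat F_2)_{11},\qquad S_{33}=\theta I+(\hat F_2)_{33}-u_D .$$
Since $\|\hat F_1\|+\|\hat F_2\|\le2\sqrt{\hat\varphi}<\theta$, both matrices are positive definite.

*Step 2: $R$ and $U$ live in the middle block.* The equation $\mathcal C^*R=0$ says that $R=\operatorname{Diag}(R_1,R_2,0)$ with $\mathcal B^*R_2=0$. From $RX=0$ we obtain $R_1X_{11}=0$ and $R_2X_{21}=0$. In particular, $R_1=0$.

The Hessian equation in (13) says that $\nabla^2h(x)u_x=0$, $u_1=0$ and $u_2=-U_2$, where $U_2:=\mathcal Bu_x$. Hence $U_{12}=U_{23}=0$. The $(1,3)$ block of $US=0$ gives $u_3S_{33}=0$, so $u_3=0$. The $(3,3)$ block then gives $u_D=0$. Using also the $(2,3)$ block, we have
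$$R=\operatorname{Diag}(0,R_2,0),\qquad U=\operatorname{Diag}(0,U_2,0),\qquad R_2X_{21}=0,\qquad U_2S_{23}=0.\tag{15}$$
It follows that $JUJ$ and $J^{-1}RJ^{-1}$ have zero third block row and column.

*Step 3: $\hat u=0$.* The $Z_3$ and $Z_2$ components of the second equation in (14) give $S_{13}=0$ and $Z_2+\mathcal Bx=S_{23}-\frac12U_2$. The first equation gives $X_{23}=Z_2+\mathcal Bx$. Therefore $(XS)_{23}=0$ reads
$$X_{22}S_{23}+S_{23}S_{33}=\tfrac12U_2S_{33}.$$
Take the inner product with $S_{23}$. The right side vanishes by (15). Since $X_{22}\succeq0$ and $S_{33}\succ0$, we get $S_{23}=0$, and then $U_2=0$. The injectivity of $\mathcal B$ yields $u_x=0$, so $\hat u=0$.

*Step 4: $R=0$.* Now (14) gives $Z_1=S_{12}$ and $X_{12}=Z_1-2R_2$. As $S_{32}=0$, the equation $(XS)_{12}=0$ reads
$$X_{11}X_{12}+X_{12}S_{22}=-2X_{11}R_2 .$$
Take the inner product with $X_{12}$. The right side becomes $-2\operatorname{tr}(R_2X_{21}X_{11})$, which vanishes by (15). Since $X_{11}\succ0$ and $S_{22}\succeq0$, we get $X_{12}=0$, and then $R_2=0$. Hence $\hat F=0$.

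**Part (c).** The map $\iota$ is injective, and by (a) it sends KKT pairs to KKT pairs.

Conversely, Steps 1–4 apply to any KKT pair of (12). They show that $X_{11}=S_{33}=\theta I$ and that $X_{12}$, $X_{23}$, $S_{12}$, $S_{13}$ and $S_{23}$ vanish. The $(1,1)$, $(1,3)$ and $(3,3)$ blocks of $XS=0$ then give $S_{11}=X_{13}=X_{33}=0$. Thus $\hat x=(x,0,-\mathcal Bx,0,0)$ and
$$X=\operatorname{Diag}(\theta I,g(x),0),\qquad S=\operatorname{Diag}(0,S_{22},\theta I).$$
The $x$ component of (14) is $\nabla f(x)=\mathcal B^*S_{22}$. So the pair equals $\iota(x,-S_{22})$, and $(x,-S_{22})$ is a KKT pair of (1).

Finally, the conditions of Section 2.2 are invariant under the congruences used above. As in Step 2, a matrix tested by the SRCQ at this pair has the form $\operatorname{Diag}(0,R_2,0)$. The remaining requirements on it are
$$\mathcal B^*R_2=0,\qquad R_2\,g(x)=0,\qquad R_2\succeq0\ \text{ on }\ker S_{22}.$$
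Likewise, a vector tested by the SOSC has the form $(u_x,0,-\mathcal Bu_x,0,0)$, subject to
$$\nabla^2h(x)u_x=0,\qquad(\mathcal Bu_x)S_{22}=0,\qquad\mathcal Bu_x\preceq0\ \text{ on }\ker g(x).$$
These are exactly the corresponding tests for (1) at $(x,-S_{22})$. ∎
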